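# The Sharp Path-Length Exponent of the Safeguarded Inertial Extragradient Method on Semialgebraic Monotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial extragradient methods are commonly safeguarded by bounding the $n$-th inertial displacement by a summable tolerance $\epsilon_n$. Bantaojai et al. state that their method then has a path of finite length. We show that summable inertia can itself make the path infinitely long, and we determine how fast its length can grow. For semialgebraic monotone equilibrium problems in $\mathbb R^d$ that satisfy their hypotheses, the first $N$ steps have length $O(N^{1/4}\log^bN)$ for some $b$. For every inertial cap $\vartheta\in(1/3,1)$ the exponent $1/4$ is optimal, as shown by cocoercive operators on $\mathbb R^5$ with suitably chosen tolerances. For the same problems and caps, the additional restriction $\sum_{j\ge n}\epsilon_j^2=O(n^{-\gamma})$ gives the worst-case exponent $\min\{1/4,(1-\gamma)_+/2\}$, and it guarantees finite length exactly when $\gamma>1$.

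**Keywords:** equilibrium problems; inertial extragradient method; path length; semialgebraic sets; lower bounds

## 1. Introduction

Throughout, $\mathcal C\subset\mathbb R^d$ is nonempty, closed and convex, and $f:\mathbb R^d\times\mathbb R^d\to\mathbb R$. The *equilibrium problem* [2] asks for $u^*\in\mathcal C$ with $f(u^*,x)\ge0$ for all $x\in\mathcal C$. Its solution set is written $EP(f,\mathcal C)$. We call the problem

1. *monotone* if $f(x,x')+f(x',x)\le0$ on $\mathcal C\times\mathcal C$;
2. *pseudomonotone* if $f(x,x')\ge0$ implies $f(x',x)\le0$ on $\mathcal C\times\mathcal C$;
3. *semialgebraic* if $\mathcal C$ and the graph of $f$ are finite Boolean combinations of sets given by polynomial inequalities.

Tran et al. [4] carried Korpelevich's extragradient method [3] over to equilibrium problems. Hieu et al. [5] gave it a self-adaptive stepsize. Vinh and Muu [6] added an inertial term $\vartheta_n(u_n-u_{n-1})$ subject to the safeguard

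$$0\le\vartheta_n\le\vartheta<1,\qquad \vartheta_n\|u_n-u_{n-1}\|\le\epsilon_n,\qquad \sum_n\epsilon_n<\infty. \tag{1}$$

Bantaojai et al. [1] combined these devices with the half-space step of Censor et al. [7]. In their Remark 1 they infer from (1) that the path length

$$\ell_N=\sum_{n=1}^N\|u_n-u_{n-1}\|$$

is bounded, and they use this in their convergence proof. The inference replaces $\vartheta_n$ by the larger number $\vartheta$. The standard argument gives only square-summable steps, hence $\ell_N=o(N^{1/2})$.

We ask how much of their claim can be recovered. For pseudomonotone problems the exponent $1/2$ cannot be lowered, even with semialgebraic data and no inertia (Example 1). For semialgebraic monotone problems satisfying the hypotheses of [1], we prove the following.

* Every run satisfies $\ell_N=O(N^{1/4}\log^bN)$ for some $b$. If the tolerances are nonincreasing, then $\ell_N$ is bounded (Theorem 1).
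* For every $\vartheta\in(1/3,1)$ and every rational $\beta\in[0,1/4)$, there are a problem in $\mathbb R^5$, a starting point and summable tolerances with $\ell_{2N}-\ell_N\ge cN^\beta/\log N$ for large $N$ (Theorem 2). Without inertia, every run on this problem has finite length.

Finite length is well known for descent methods under the Kurdyka–Łojasiewicz inequality [8], but an equilibrium problem need not have an objective function. The closest result that we know is due to Borwein et al. [9]. They obtain rates $O(N^{-\rho})$ for averaged iterations under Hölder regularity, which covers semialgebraic examples. Their $\rho$ depends on the problem, so it gives no length exponent below $1/2$ for the whole class. Neither do the $o(N^{-1/2})$ extragradient residual bounds in [10]. In the negative direction, Bauschke and Tung [11] construct planar alternating projections whose steps are not $p$-summable for any $p<2$. Their long path comes from the geometry of the sets, whereas ours is caused by the inertia.

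Several of our tools are borrowed. The time change in Lemma 3 uses the weights of Attouch and Cabot [13]. Reading an extragradient step as a point of an enlarged monotone graph, and averaging such points, follows [14,15]. The value $1/3$ is familiar from Alvarez and Attouch [12].

Section 2 collects preliminaries. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 gives consequences, and Section 6 discusses the hypotheses.

## 2. Background

**Lemma 1** ([16,17]).

*(i) Sets defined by first-order formulas from semialgebraic sets are semialgebraic. In particular, by Carathéodory's theorem, so is the closed convex hull of a semialgebraic set.*

*(ii) A semialgebraic family of nonempty sets has a semialgebraic selection.*

*(iii) For small $\sigma>0$, a semialgebraic function of $\sigma$ is a convergent Laurent series in some root $\sigma^{1/j}$, with finitely many negative powers.*

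*(iv) If $g,h$ are continuous semialgebraic functions on a compact semialgebraic set and $h^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|h|^\alpha$ for some $C>0$ and $\alpha\in(0,1]$.*

**Lemma 2.** *Let $\Omega=[t_1,t_2)$, and let $p:\Omega\to\mathbb R^D$ be a right-continuous step function with mean $\bar p$. There is $g:\Omega\to[1,\infty)$, with mean at most $2D+1$, that has the following property. If $\varphi$ is a probability density on $\Omega$, $\kappa\in(0,1)$ and $\kappa\int\varphi g\le1$, then*

$$\bar p=\kappa\int\varphi p+(1-\kappa)p'\quad\text{for some }p'\in\operatorname{conv}p(\Omega).$$

**Proof.** Put $P=p-\bar p$. Give the linear functionals $\xi$ on the span of $P(\Omega)$ the norm $\|\xi\|=\operatorname{mean}|\xi(P)|$. Take an Auerbach basis $(\xi_i)$, that is, a basis of unit vectors in which every $\xi$ has coefficients of modulus at most $\|\xi\|$. Set $g=1+2\sum_i|\xi_i(P)|$. The point $p'=\bar p-\frac{\kappa}{1-\kappa}\int\varphi P$ satisfies, for every $\xi$,

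$$\xi(p'-\bar p)\le\frac{\kappa}{1-\kappa}\cdot\frac{\int\varphi g-1}{2}\,\|\xi\|\le\frac{\|\xi\|}2=\operatorname{mean}\,\xi(P)_+\le\max_\Omega\xi(P).$$

The separation theorem finishes the proof. □

We assume $EP(f,\mathcal C)\ne\emptyset$ and the following conditions. They are those of [1], with monotonicity in place of pseudomonotonicity.

* **(f1)** $f(x,x)=0$ for $x\in\mathcal C$, and the problem is monotone.
* **(f2)** For some $c_1,c_2>0$ and all $x,x',x''\in\mathbb R^d$,
 $f(x,x'')\le f(x,x')+f(x',x'')+c_1\|x-x'\|^2+c_2\|x'-x''\|^2$.
* **(f3)** $f(\cdot,x)$ is upper semicontinuous on $\mathcal C$ for each $x\in\mathcal C$.
* **(f4)** $f(x,\cdot)$ is convex on $\mathbb R^d$ for each $x\in\mathbb R^d$.

For triples $p=(x,y,a)$ and $p'=(x',y',a')$ in $\mathbb R^d\times\mathbb R^d\times\mathbb R$, put

$$Q(p,p')=a+a'-\langle x,y'\rangle-\langle x',y\rangle .$$

Let $G$ be the closed convex hull of

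$$G_0=\{(x,y,a):\ x\in\mathcal C,\ f(x,x')\ge\langle y,x'\rangle-a\ \text{ for all }x'\in\mathcal C\}.$$

Monotonicity gives $Q\ge0$ on $G_0\times G_0$. Since $Q$ is affine in each argument, $Q\ge0$ on $G\times G$. If the problem is semialgebraic, so is $G$. Also, $(u,0,0)\in G$ for every $u\in EP(f,\mathcal C)$.

## 3. Length Analysis for the Algorithm

**Algorithm 1** ([1]). Choose $u_{-1},u_0\in\mathcal C$, $\mu\in(0,1)$, $\lambda_0>0$, $\vartheta\in[0,1)$ and a summable sequence $\epsilon_n\ge0$. At iteration $n$, choose $\vartheta_n$ satisfying (1) and put $\eta_n=u_n+\vartheta_n(u_n-u_{n-1})$.

*Step 1.* Compute $v_n=\arg\min_{x\in\mathcal C}\{\lambda_nf(\eta_n,x)+\frac12\|\eta_n-x\|^2\}$. Stop if $v_n=\eta_n$.

*Step 2.* Take $\omega_n\in\partial_2f(\eta_n,v_n)$ such that $\eta_n-\lambda_n\omega_n-v_n$ lies in the normal cone $N_{\mathcal C}(v_n)$. With $\mathcal H_n=\{x:\langle\eta_n-\lambda_n\omega_n-v_n,x-v_n\rangle\le0\}$, compute

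$$u_{n+1}=\arg\min_{x\in\mathcal H_n}\{\lambda_nf(v_n,x)+\tfrac12\|\eta_n-x\|^2\}.$$

*Step 3.* Put $\Sigma_n=\|\eta_n-v_n\|^2+\|u_{n+1}-v_n\|^2$ and $\pi_n=f(\eta_n,u_{n+1})-f(\eta_n,v_n)-f(v_n,u_{n+1})$. Set $\lambda_{n+1}=\min\{\lambda_n,\mu\Sigma_n/(2\pi_n)\}$ if $\pi_n>0$, and $\lambda_{n+1}=\lambda_n$ otherwise.

The optimality condition of Step 1 supplies such an $\omega_n$. This choice is implicit in [1], where the inclusion $\mathcal C\subset\mathcal H_n$ is used.

In this section we fix a semialgebraic problem and a run that does not stop. The positive constants $c,C$ may depend on both and may change from line to line. We first absorb the inertia into a change of time.

**Lemma 3.** *There are times $0=t_{n_0}<t_{n_0+1}<\cdots$ with $c\le t_{n+1}-t_n\le C$, a function $p=(x,y,a):[0,\infty)\to G_0$ that is constant on each $[t_n,t_{n+1})$, and a continuous curve $z$ with $z'=-y$, with the following properties. Put $e=\epsilon_n+\epsilon_{n+1}$ on $[t_n,t_{n+1})$, $m=(\|y\|^2+e^2)^{1/2}$ and $\psi=\langle y,z\rangle-a$. Then $m>0$ and*

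$$\|z-x\|\le Cm,\qquad|\psi|\le Cm^2,\qquad\int_{t_n}^{t_{n+1}}\psi\ge\int_{t_n}^{t_{n+1}}(cm^2-Ce^2). \tag{2}$$

*On $[t_n,t_{n+1})$ we have $x=v_n$ and $\|u_n-z\|+\|u_{n+1}-u_n\|\le Cm$.*

**Proof.** By (f2), $\lambda_n$ decreases to a positive limit ([1], Lemma 5). Put

$$y_n=(\eta_n-u_{n+1})/\lambda_n,\qquad a_n=\langle y_n,u_{n+1}\rangle-f(v_n,u_{n+1}).$$

Optimality in Step 2 gives $f(v_n,x')\ge\langle y_n,x'\rangle-a_n$ for $x'\in\mathcal H_n\supset\mathcal C$. Thus $(v_n,y_n,a_n)\in G_0$, and $a_n\ge\langle y_n,v_n\rangle$.

Since $u_{n+1}\in\mathcal H_n$, the subgradient inequality gives

$$\lambda_n\big(f(\eta_n,u_{n+1})-f(\eta_n,v_n)\big)\ge\langle\eta_n-v_n,u_{n+1}-v_n\rangle=\tfrac12\big(\Sigma_n-\lambda_n^2\|y_n\|^2\big).$$

Step 3 gives $\pi_n\le\mu\Sigma_n/(2\lambda_{n+1})$. Combining these facts,

$$\frac{1-\mu\lambda_n/\lambda_{n+1}}{2\lambda_n}\,\Sigma_n\le\Big\langle y_n,\frac{\eta_n+u_{n+1}}2\Big\rangle-a_n\le\|y_n\|\sqrt{\Sigma_n}. \tag{3}$$

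Also $\Sigma_n\ge\lambda_n^2\|y_n\|^2/2$. So for $n\ge n_0$, both $\Sigma_n$ and the middle term of (3) lie between $c\|y_n\|^2$ and $C\|y_n\|^2$. In particular, $y_n\ne0$.

Let $b_n=\vartheta_n+\vartheta_n\vartheta_{n+1}+\cdots$, so that $b_n=\vartheta_n(1+b_{n+1})\le\vartheta_n/(1-\vartheta)$. The points $z_n=u_n+b_n(u_n-u_{n-1})$ satisfy

$$z_{n+1}-z_n=-(1+b_{n+1})\lambda_ny_n,\qquad\|z_n-u_n\|+\|z_n-\eta_n\|\le C\epsilon_n.$$

Set $t_{n+1}-t_n=(1+b_{n+1})\lambda_n$, $z(t_n)=z_n$, and $p=(v_n,y_n,a_n)$ on $[t_n,t_{n+1})$. On this interval $z$ is within $Cm$ of $(\eta_n+u_{n+1})/2$, and its mean is within $Ce$ of that point. The assertions now follow from (3) and Young's inequality. □

Write $E(t)=\int_t^\infty e^2$. Moving the origin to a point $u$ will mean replacing $z$ by $z-u$ and every triple $(x,y,a)$ by $(x-u,y,a-\langle y,u\rangle)$. This preserves $Q$ and $\psi$.

**Lemma 4.** *We have $m\in L^2(0,\infty)$ and $u_n\to u^*\in EP(f,\mathcal C)$. Move the origin to $u^*$. Then $a\ge0$, and there is $\alpha_0>0$ such that, for large $N$, the number $R_N=C\big(N^{-\alpha_0}+E(N/2)^{1/2}\big)$ satisfies*

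$$\|z\|,\|x\|\le R_N\ \text{ on }[N,\infty),\qquad\int_N^\infty a\le R_N^2. \tag{4}$$

**Proof.** Let $S=\{u:(u,0,0)\in G\}$, a nonempty closed set. For $u\in S$ we have $a-\langle y,u\rangle=Q(p,(u,0,0))\ge0$ and $\frac12(\|z-u\|^2)'=-\psi-(a-\langle y,u\rangle)$. By (2), for $n\le n'$,

$$\tfrac12\|z_{n'}-u\|^2+\int_{t_n}^{t_{n'}}\big(a-\langle y,u\rangle+cm^2\big)\le\tfrac12\|z_n-u\|^2+CE(t_n). \tag{5}$$

Hence $z$ is bounded and $m\in L^2$. It follows that $m\to0$, that $|a|\le Cm$, and that $p$ is bounded.

Apply Lemma 1(iv) to $\operatorname{dist}(x,S)$ and $\|y\|+|a|$ on the intersection of $G$ with a large closed ball. This gives $\operatorname{dist}(z,S)\le Cm^{2\alpha_0}$ for some $\alpha_0\in(0,1/2]$.

Some $t_n\in[N/2,N]$ has $m(t_n)\le CN^{-1/2}$. Use (5) with the point $u\in S$ nearest to $z_n$. It shows that $z([t_n,\infty))$ has diameter at most $C(N^{-\alpha_0}+E(N/2)^{1/2})$. So $z$, $u_n$ and $v_n$ converge to a point $u^*\in S$. Letting $n\to\infty$ in $f(v_n,x')\ge\langle y_n,x'\rangle-a_n$ and using (f3), we get $u^*\in EP(f,\mathcal C)$. Finally, (5) with $u=u^*$ bounds $z$, $\int a$ and $\int m^2$ on $[t_n,\infty)$. The last bound controls $\sup m$, and (4) follows. □

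We keep the origin at $u^*$ from now on. The next lemma says that a semialgebraic monotone set cannot support arbitrarily slow rotation unless $Q$ is correspondingly large.

**Lemma 5.** *There are $C>0$ and $\alpha\in(0,1]$, depending only on $G$, with the following property. Let $p_i=(x_i,y_i,a_i)$ and $p_i'$ belong to $G$ for $1\le i\le4$. Let $\kappa\in(0,1)$, and suppose that $\kappa p_i+(1-\kappa)p_i'$ is the same point $\bar p=(\bar x,\bar y,\bar a)$ for all $i$. Suppose that $r,s,q,\delta>0$ satisfy, for all $i,j$,*

$$\|x_i-x_j\|\le r,\quad\|y_i-y_j\|\le s,\quad Q(p_i,p_j)\le q,\quad|\bar a|+\|\bar x\|\|\bar y\|\le\kappa^2\delta .$$

*Then*

$$\frac{|\langle x_1-x_2,y_3-y_4\rangle|}{rs}\le C\Big(\frac sr+\frac{\sqrt{q\delta}}{rs}\Big)^{\alpha}. \tag{6}$$

**Proof.** Let $\Phi(t)\in[0,1]$ be the supremum of the left side of (6) over all data for which the bracket is at most $t$. The function $\Phi$ is semialgebraic and nondecreasing. By Lemma 1(iii), it suffices to prove $\Phi(0+)=0$.

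Suppose not. Lemma 1(ii) gives a semialgebraic curve of data, with parameter $\sigma\downarrow0$, along which the bracket tends to zero and the left side stays bounded away from zero. After replacing $\sigma$ by a power, all coordinates are convergent Laurent series in $\sigma$. Each nonzero coordinate changes by a bounded factor when $\sigma$ is replaced by $\sigma e^h$ with $|h|\le1$.

Put $\phi_{ij}(\sigma,h)=Q(p_i(\sigma),p_j(\sigma e^h))\ge0$. Since $Q$ is affine in each argument and nonnegative on $G\times G$,

$$\kappa(\sigma)\kappa(\sigma e^h)\,\phi_{ij}(\sigma,h)\le Q(\bar p(\sigma),\bar p(\sigma e^h))=O(\kappa^2\delta).$$

Thus $\phi_{ij}=O(\delta)$ uniformly for $|h|\le1$.

Unless it vanishes identically, $\phi_{ij}$ has the form $\sigma^l\big(\phi^0(h)+\sigma\phi^1(\sigma,h)\big)$, where $\phi^0\not\equiv0$ is analytic and $\phi^1$ is analytic near $\{0\}\times[-1,1]$. Hence $\sigma^l=O(\delta)$, and so $\partial_h^2\phi_{ij}=O(\delta)$ too.

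We now use Glaeser's inequality [18]. If $\phi\ge0$ on $[-1,1]$, $\phi(0)\le M$ and $|\phi''|\le M$, then $|\phi'(0)|\le2\sqrt{M\phi(0)}$. This follows from Taylor's formula at $h=\pm\sqrt{\phi(0)/M}$, and is clear if $\phi(0)=0$. Since $\phi_{ij}(\sigma,0)\le q$, both $\phi_{ij}$ and $\partial_h\phi_{ij}$ are $O(\sqrt{q\delta})=o(rs)$ at $h=0$.

Write $X=x_1-x_2$, $Y=y_1-y_2$, $\tilde X=x_3-x_4$ and $\tilde Y=y_3-y_4$. Then

$$\phi_{14}+\phi_{23}-\phi_{13}-\phi_{24}=\langle X(\sigma),\tilde Y(\sigma e^h)\rangle+\langle Y(\sigma),\tilde X(\sigma e^h)\rangle .$$

Let $j_r$ and $j_s$ be the orders of $r$ and $s$ at $\sigma=0$. Since $s/r\to0$, we have $j_s>j_r$. The series $\sigma^{-j_r}\tilde X$ is bounded, hence analytic, so $\sigma\,d\tilde X/d\sigma=j_r\tilde X+o(r)$. Likewise $\sigma\,d\tilde Y/d\sigma=j_s\tilde Y+o(s)$. The last display and its $h$-derivative at $h=0$ therefore give

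$$\langle X,\tilde Y\rangle+\langle Y,\tilde X\rangle=o(rs),\qquad j_s\langle X,\tilde Y\rangle+j_r\langle Y,\tilde X\rangle=o(rs).$$

So $\langle X,\tilde Y\rangle=o(rs)$, a contradiction. □

We shall apply Lemma 5 to moving averages. Let $A_\tau h(t)=\tau^{-1}\int_t^{t+\tau}h$ and $B_\tau=A_\tau A_\tau$. For $M\in\{A_\tau,B_\tau\}$, put

$$V_M=M\|z\|^2-\|Mz\|^2\ge0,\qquad W_M=Q(Mp,Mp)\ge0 .$$

Differentiating and using $z'=-y$, we obtain

$$V_M'+W_M+2M\psi=2\langle M(z-x),My\rangle . \tag{7}$$

Write $V_\tau,W_\tau$ when $M=A_\tau$. A variance is at most the squared diameter of the support. This fact, (2) and (7) give, for $t\le t'$,

$$\sqrt{V_\tau}\le\tau A_\tau m,\qquad V_\tau(t')+\int_t^{t'}W_\tau\le V_\tau(t)+C_0\int_t^{t'+\tau}m^2, \tag{8}$$

with $C_0$ independent of $\tau$. We also have

$$B_\tau y(t)=\frac{A_\tau z(t)-A_\tau z(t+\tau)}\tau,\qquad\|B_\tau y\|\le\frac{2\sqrt{V_{2\tau}}}{\tau}. \tag{9}$$

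Call the intervals $[iT,(i+1)T)$ *$T$-cells*. For a union $I$ of $T$-cells, define

$$\|h\|_{T,I}=\sum_{T\text{-cells }D\subset I}\Big(T\int_Dh^2\Big)^{1/2}\ \ge\ \int_I|h|.$$

When both are defined, $\|h\|_{T,I}\le\|h\|_{2T,I}\le\sqrt2\,\|h\|_{T,I}$.

**Lemma 6.** *There are $b,C>0$ such that the following holds whenever $N$ and $T$ are powers of two, $N$ is large and $\sqrt N\le T\le N/4$. With $\Omega=[N,10N)$ and $L=\log N$,*

$$\|m\|_{T,[4N,8N)}\le\frac CL\|m\|_{T,\Omega}+C\|e\|_{T,\Omega}+CL^bR_N\sqrt{N/T}. \tag{10}$$

**Proof.** Put $\mathcal L=\|m\|_{T,\Omega}$, $R=R_N$ and $I=[3N,9N)$. Let $\tau_0$ be the power of two in $[\sqrt T/L,2\sqrt T/L)$.

*Step 1: scales below $\tau_0$.* Fix a $T$-cell $D\subset[4N,8N)$, and shift time so that $D=[0,T)$. Put

$$D'=[-T,2T),\quad D^*=[-2T,3T),\quad\mathcal E=\int_{D^*}m^2,\quad M=B_{\tau_0}.$$

Let $\chi$ be a $(2/T)$-Lipschitz function with values in $[0,1]$ that equals $1$ on $[-T/2,3T/2]$ and vanishes outside $D'$. Multiply (7) by $\chi$, integrate by parts, and use $V_M\le4\tau_0^2A_{2\tau_0}m^2$. This gives

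$$\int\chi\,M\psi\le C\mathcal E/L^2+C\sqrt{\mathcal E}\,\|My\|_{L^2(D')}.$$

The left side equals $\int\tilde\chi\psi$, where $\tilde\chi$ is an average of translates of $\chi$ and equals $1$ on $D$. Replacing $\tilde\chi$ by its supremum on each $[t_n,t_{n+1})$ changes this integral by at most $C\mathcal E/T$. So (2) yields

$$\int_Dm^2\le C\mathcal E/L^2+C\int_{D^*}e^2+C\sqrt{\mathcal E}\,\|My\|_{L^2(D')}. \tag{11}$$

Some $t\in[-2T,-T]$ has $V_{2\tau_0}(t)\le4\tau_0^2\mathcal E/T$. By (8), $V_{2\tau_0}\le C\mathcal E$ on $D'$. By (9), $\|My\|\le CL\sqrt{\mathcal E/T}$ on $D'$. Writing $U=\sqrt{T\mathcal E}\le\|m\|_{T,D^*}$ and $Y=\int_{D'}\|My\|$, we deduce from (11) that

$$\|m\|_{T,D}\le CU/L+C\|e\|_{T,D^*}+CU^{3/4}(LY)^{1/4}.$$

Now $U^{3/4}(LY)^{1/4}\le U/L+L^4Y$. Summing over $D$ gives

$$\|m\|_{T,[4N,8N)}\le C\mathcal L/L+C\|e\|_{T,\Omega}+CL^4\int_I\|B_{\tau_0}y\|. \tag{12}$$

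*Step 2: the size of $W$ at a larger scale.* Fix a power of two $\tau\in[\tau_0,N/4]$. Abbreviate $A=A_{4\tau}$, $V=V_{4\tau}$ and $W=W_{4\tau}$. Let $T'=\max\{T,4\tau\}\le N$, and note that $T'\le4L\tau\sqrt T$. For the cells $D_i=[iT',(i+1)T')\subset[N,9N)$, put

$$J_i=\Big(C_0\int_{D_i\cup D_{i+1}}m^2\Big)^{1/2},\qquad\rho_i=\sqrt{V(iT')},\qquad r_i=\rho_i+J_i>0 .$$

Then $\sum J_i\le C\mathcal L/\sqrt T\le CL\tau\mathcal L/T'$. By (8), $\rho_{i+1}\le4\tau Am(t)+J_i$ for every $t\in D_i$. Averaging over $D_i$ and summing,

$$\sum_{D_i\subset[2N,9N)}r_i\le CL\tau\mathcal L/T'.$$

In particular, some $D_{i_0}\subset[2N,3N)$ has $\rho_{i_0}\le CL\tau\mathcal L/N$.

Again by (8), $\int_{D_i}W\le r_i^2-\rho_{i+1}^2\le2r_i(r_i-\rho_{i+1})$. After division by $r_i$, this telescopes:

$$\sum_{i\ge i_0}\frac1{r_i}\int_{D_i}W\le2\rho_{i_0}+2\sum J_i\le CL\tau\mathcal L/T .$$

Define $s=C_1Am+r_i/\tau$ on $D_i$, where $C_1$ is a large constant. We have shown that

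$$\int_Is\le CL\mathcal L,\qquad\int_I\frac Ws\le\frac{CL\tau^2\mathcal L}{T}. \tag{13}$$

*Step 3: passing from $\tau$ to $2\tau$.* Fix $t\in I$ and put $\Delta=B_\tau y(t)-B_{2\tau}y(t)$. With $P_j=A_\tau p(t+j\tau)$, define four points of $G$:

$$p_1=\tfrac15(3P_0+P_2+P_3),\quad p_2=P_1,\quad p_3=B_\tau p(t),\quad p_4=B_{2\tau}p(t).$$

Each is an average of $p$ against a probability density on $[t,t+4\tau]$ that is at most $1/\tau$. Therefore $Q(p_i,p_j)\le16W$. If $C_1$ is large enough, then also $\|y_i-y_j\|\le s$ and $\|x_i-x_j\|\le\tau s$.

With $Z_j=A_\tau z(t+j\tau)$, (9) gives $\Delta=(3Z_0-5Z_1+Z_2+Z_3)/(4\tau)$. Hence

$$y_3-y_4=\Delta,\qquad x_1-x_2=\tfrac45\tau\Delta+O(s).$$

Let $\bar p$ and $g$ be given by Lemma 2 on $\Omega$. By (4) and $z'=-y$, we have $|\bar a|+\|\bar x\|\|\bar y\|\le R^2/N$. Lemma 5 thus applies with $\kappa=1/(4Ag)$, $r=\tau s$, $q=16W$ and $\delta=16(Ag)^2R^2/N$. It gives

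$$\|\Delta\|^2\le Cs^2\Big(\frac1\tau+\Theta\Big)^\alpha,\qquad\text{where }\ \Theta=\frac{R\sqrt W\,Ag}{\sqrt N\,\tau s^2}.$$

Let $\Lambda=L^{14/\alpha}$. For large $N$ we have $\tau\ge\Lambda$. Where $\Theta\le1/\Lambda$, it follows that $\|\Delta\|\le CL^{-7}s$. Where $\Theta>1/\Lambda$, the definition of $\Theta$ gives

$$\|\Delta\|\le s\le\Big(\frac{\Lambda^2R^2}{N\tau^2}\Big)^{1/3}\Big(\frac Ws\Big)^{1/3}(Ag)^{2/3}.$$

Since $\int_IAg\le CN$, Hölder's inequality and (13) yield

$$\int_I\|\Delta\|\le CL^{-6}\mathcal L+C\Big(\frac{L\Lambda^2\mathcal LR^2N}{T}\Big)^{1/3}\le CL^{-6}\mathcal L+CL^{7/2}\Lambda R\sqrt{N/T}.$$

Sum this over the $O(L)$ values of $\tau$. At the top scale, (4) and (9) give $\|B_{N/2}y\|\le4R/N$. Therefore

$$\int_I\|B_{\tau_0}y\|\le CL^{-5}\mathcal L+CL^{9/2}\Lambda R\sqrt{N/T}.$$

Inserting this in (12) proves (10). □

**Theorem 1.** *Consider a semialgebraic equilibrium problem in $\mathbb R^d$ that has a solution and satisfies (f1)–(f4). For every run of Algorithm 1 there are $b,C>0$ such that, for all $N\ge2$,*

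$$\ell_N\le CN^{1/4}(\log N)^b \tag{14}$$

*and*

$$\ell_N\le C+C\sum_{n=1}^N\Big(\frac1n\sum_{j\ge n}\epsilon_j^2\Big)^{1/2}. \tag{15}$$

*In particular, $\ell_N$ is bounded if $\{\epsilon_n\}$ is nonincreasing.*

**Proof.** Use Lemma 6 with $N=2^k$, and with either $T_k=2^{\lceil k/2\rceil}$ for all $k$ or $T_k=2^{k-2}$ for all $k$. Let $F_k$ be the left side of (10), and let $H_k$ be the sum of its last two terms. Neighbouring $T_k$ differ by a factor of at most two. So, for $k\ge k_0$,

$$F_k\le\frac Ck(F_{k-2}+F_{k-1}+F_k+F_{k+1})+H_k .$$

Fix $l\ge k_0$, multiply by $\nu_k=\min\{1,2^{l-k}\}$, and sum over $k\ge k_0$. The sum $\sum\nu_kF_k$ is finite, because $m\in L^2$ gives $F_k\le C2^{k/2}$. If $k_0$ is large, independently of $l$, the terms in $F$ on the right can be absorbed up to a constant. Thus

$$\int_0^{2^l}m\le C+\sum_{k\ge k_0}\nu_kF_k\le C+2\sum_{k\ge k_0}\nu_kH_k . \tag{16}$$

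By Lemma 3, $\ell_N\le C+C\int_0^{t_N}m$ and $t_N\asymp N$ for large $N$.

Take first $T_k=2^{\lceil k/2\rceil}$. Each interval $[t_n,t_{n+1})$ meets at most two cells, so $\|e\|_{T_k,\Omega}\le C\sqrt{T_k}\sum_n\epsilon_n$. Since $R_N$ is bounded, $H_k\le Ck^b2^{k/4}$. Now (16) gives (14).

Take next $T_k=2^{k-2}$. By Lemma 4,

$$H_k\le C\big(2^kE(2^{k-1})\big)^{1/2}+Ck^b2^{-\alpha_0k}.$$

As $E$ is nonincreasing, (16) gives $\int_0^tm\le C+C\int_1^t(E(s)/s)^{1/2}ds$. On $[t_n,t_{n+1})$ we have $E\le C\sum_{j\ge n}\epsilon_j^2$, which proves (15).

Finally, let $\{\epsilon_n\}$ be nonincreasing. The terms of (15) with $2^k\le n<2^{k+1}$ have sum at most $\sum_{i\ge k}2^{(k+i)/2}\epsilon_{2^i}$. Summing over $k$ gives at most $C\sum_i2^i\epsilon_{2^i}<\infty$. □

## 4. Sharpness of the Exponent

An operator $K$ is *cocoercive* if $\langle Ku-Ku',u-u'\rangle\ge c\|Ku-Ku'\|^2$ for some $c>0$ and all $u,u'$. Such an operator is monotone and Lipschitz, so $f(u,u')=\langle Ku,u'-u\rangle$ satisfies (f1)–(f4).

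**Theorem 2.** *Let $\mu\in(0,1)$, $\lambda_0>0$ and $\vartheta\in(1/3,1)$, and let $\beta\in[0,1/4)$ be rational. There exist a semialgebraic cocoercive operator $K:\mathbb R^5\to\mathbb R^5$ with a unique zero, a point $u_{-1}=u_0$, and summable tolerances satisfying*

$$\sum_{j\ge n}\epsilon_j^2=O(n^{2\beta-1}),$$

*with the following property. Run Algorithm 1 with $\mathcal C=\mathbb R^5$, $f(u,u')=\langle Ku,u'-u\rangle$ and the largest $\vartheta_n$ allowed by (1). Then, for some $c>0$ and all large $N$,*

$$\ell_{2N}-\ell_N\ge cN^\beta/\log N .$$

*In particular $\ell_N\to\infty$, also when $\beta=0$.*

The operator has three parts: a slowly decreasing coordinate $w$, a fast rotation $\zeta$ and a slow rotation $z$. Inertia makes $\zeta$ grow geometrically to a size $r$, using tolerances of total size about $r$. Then $\zeta$ displaces $z$ by about $r$, and the inertia is switched off. The variable $z$ spirals back with angular speed of order $\omega\ll1$ and travels a distance of order $r/\omega$. This cycle is repeated forever.

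**Proof.** The notation of this proof is independent of Section 3. Dividing $K$ by $\lambda_0$ reduces the claim to $\lambda_0=1$. If $K$ is $\mu$-Lipschitz, then Step 3 of Algorithm 1 keeps $\lambda_n=1$, and the iteration reads

$$v_n=\eta_n-K\eta_n,\qquad u_{n+1}=\eta_n-Kv_n. \tag{17}$$

*Step 1: the fast rotation.* For the operator $\zeta\mapsto k\zeta$ on $\mathbb C$, (17) becomes

$$\zeta_{n+1}=A\big(\zeta_n+\vartheta_n(\zeta_n-\zeta_{n-1})\big),\qquad A=1-k+k^2 .$$

When $\vartheta_n=\vartheta$, the characteristic polynomial is $X^2-A(1+\vartheta)X+A\vartheta$. For small $k$, it has a root $X_1$ near $1$ and a root $X_2$ near $\vartheta$. Expanding $X_1=A(1+\vartheta-\vartheta/X_1)$ gives

$$\log X_1=-\frac{k}{1-\vartheta}-\frac{(3\vartheta-1)k^2}{2(1-\vartheta)^3}+O(k^3),\qquad\log A=-k+\frac{k^2}2+O(k^3).$$

For small nonzero imaginary $k$ we therefore have

$$0<|A|<1,\qquad|X_2|<1<|X_1|. \tag{18}$$

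By continuity we can fix $k$ satisfying (18) with $\operatorname{Re}k>0$ and $|k|\le\mu/4$. The number $A$ is not a root, since the polynomial takes the value $\vartheta A(1-A)\neq0$ there.

*Step 2: the operator.* Let $m=1/(1-4\beta)\ge1$. For $u=(w,\zeta,z)\in\mathbb R\times\mathbb C\times\mathbb C$, put

$$\sigma=\min\{|w|,1\},\qquad\omega=\sigma^m,\qquad r=\sigma^{2m+1}.$$

Let $P_r$ be the projection onto the disc $\{|z|\le r\}$. Define

$$\Psi_1=(i\omega+\omega^2)P_rz+z-P_rz,\qquad\Psi_2=-\big(|\zeta|-\operatorname{Re}z-r\big)_+,$$

$$K(w,\zeta,z)=\big(\alpha\sigma^{4m}w,\ \ k\zeta,\ \ \delta(\Psi_1+\Psi_2)\big),\qquad\alpha=\frac{\mu}{4(4m+1)}.$$

For small $\delta>0$, the operator $K$ is $\mu$-Lipschitz. It is semialgebraic and vanishes only at $0$.

To prove cocoercivity, we work off the null set on which one of the formulas changes. Dots denote derivatives in a direction $\dot u=(\dot w,\dot\zeta,\dot z)$. Put $\Pi=\sigma^{4m}\dot w^2+|\dot\zeta|^2$. We claim that

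$$\langle\dot\Psi_j,\dot z\rangle\ge c|\dot\Psi_j|^2-C\Pi\qquad(j=1,2), \tag{19}$$

with constants depending only on $m$.

If $|z|<r$, then $\dot\Psi_1=(i\omega+\omega^2)\dot z+O(\omega\sqrt\Pi)$. So $\langle\dot\Psi_1,\dot z\rangle\ge\frac12\omega^2|\dot z|^2-C\Pi$ and $|\dot\Psi_1|^2\le C(\omega^2|\dot z|^2+\Pi)$.

If $|z|>r$, write $\dot z=(a+ib)z/|z|$ with $a,b$ real. Put $t=r/|z|$ and $h=1-t+t\omega^2\in[\omega^2,1]$. Then

$$\dot\Psi_1=\Big[a-t\omega b+O(\sqrt\Pi)+i\big(hb+O(\omega\sqrt\Pi)\big)\Big]\frac z{|z|},$$

where both error terms are real. Since $t\omega|ab|\le\frac12(a^2+hb^2)$, we get $\langle\dot\Psi_1,\dot z\rangle\ge\frac14(a^2+hb^2)-C\Pi$. Also $|\dot\Psi_1|^2\le C(a^2+hb^2+\Pi)$.

Finally, $\dot\Psi_2$ is either $0$ or the real number $\operatorname{Re}\dot z+O(\sqrt\Pi)$. This proves (19).

The first two components of $K$ contribute at least $\min\{\alpha,\operatorname{Re}k\}\Pi$ to $\langle\dot K,\dot u\rangle$, and at most $C\Pi$ to $\|\dot K\|^2$. So for small $\delta$ we have $\langle\dot K,\dot u\rangle\ge c\|\dot K\|^2$ almost everywhere. Integration along almost every segment, Jensen's inequality and continuity show that $K$ is cocoercive.

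*Step 3: the first coordinate.* Write $\eta_n=(\hat w_n,\hat\zeta_n,\hat z_n)$ and $v_n=(\tilde w_n,\tilde\zeta_n,\tilde z_n)$. Start from

$$u_{-1}=u_0=(w_0,\ 4w_0^{2m+1},\ 0).$$

We choose $\delta$ small first and then $w_0>0$ small. Below, $o(1)$ refers to $w_0\to0$, uniformly along the run.

Let $\vartheta_n\in[0,\vartheta]$ be arbitrary, and put $B=2\alpha/(1-\vartheta)$. Suppose that $w_n>0$ and $0\le w_{n-1}-w_n\le Bw_n^{4m+1}$. Then $\hat w_n$, $\tilde w_n$ and $w_{n+1}$ are at most $w_n$ and equal $w_n(1+O(w_n^{4m}))$. Since

$$w_n-w_{n+1}=\vartheta_n(w_{n-1}-w_n)+\alpha\tilde w_n^{4m+1},$$

we obtain

$$\tfrac\alpha2w_n^{4m+1}\le w_n-w_{n+1}\le(B-\alpha)w_n^{4m+1}\le Bw_{n+1}^{4m+1}. \tag{20}$$

By induction, (20) holds for all $n$. So the run never stops, and

$$w_{n+1}^{-4m}-w_n^{-4m}\asymp1. \tag{21}$$

*Step 4: the cycles.* Consider a cycle that starts at index $n_*$, the first one starting at $0$. From now on, $\omega=w_{n_*}^m$ and $r=w_{n_*}^{2m+1}$. The cycle has two phases.

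* In the *free phase*, take $\vartheta_n=0$ for $M=J+\lceil3\delta^{-1}\omega^{-2}\log(1/\omega)\rceil$ steps. The integer $J\ge1$ is chosen below.
* In the *inertial phase*, take $\vartheta_n=\vartheta$ until the first index $n_{**}$ with $|\zeta_{n_{**}}|\ge4w_{n_{**}}^{2m+1}$. The next cycle starts at $n_{**}$.

We show by induction that every cycle starts with

$$4r\le|\zeta_{n_*}|\le13r,\qquad|z_{n_*}|\le r/8,\qquad\operatorname{Re}z_{n_*}\ge-\delta r/4. \tag{22}$$

This holds at $n_*=0$. Assume it for a given cycle. In this step, the constants $c$, $C$ and $J$ do not depend on $\delta$ or on the cycle.

In the free phase, $\zeta_n=A^{n-n_*}\zeta_{n_*}$. In the inertial phase,

$$\zeta_{n_*+M+l}=A^M\zeta_{n_*}(a_1X_1^l+a_2X_2^l),$$

where $a_1,a_2$ are fixed and $a_1\ne0$ because $A\ne X_2$. By (18), this phase ends within $CM$ steps. By (21), all first coordinates in the cycle equal $w_{n_*}(1+o(1))$. Hence the inertial phase also lasts at least $cM$ steps. The two values of $|\zeta_n|$ before $n_{**}$ are below $4r$, so $|\zeta_{n_{**}}|\le12r$. This gives the first part of (22) for the next cycle. It also shows that, throughout the cycle,

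$$|\zeta_n|,\ |\hat\zeta_n|,\ |\tilde\zeta_n|\le Cr\big(|A|^{n-n_*}+|X_1|^{n-n_{**}}\big). \tag{23}$$

The constant in (23) does not depend on $J$. Choose $J$ so that $|\hat\zeta_n|,|\tilde\zeta_n|\le r/4$ except in the first $J$ and the last $J$ steps of the cycle. Call the remaining steps *quiet*.

Consider a step with $|\hat z_n|\le r/4$. Then $|\tilde z_n|\le r/4+C\delta r\le r/2$, so the projection acts as the identity at both $\eta_n$ and $v_n$. Therefore

$$z_{n+1}=\hat z_n+\delta F_n+o(r),\qquad F_n=-\Psi_2(v_n)\in[0,Cr]. \tag{24}$$

If the step is also quiet, then $\Psi_2$ vanishes at both points, and (17) gives

$$z_{n+1}=(1-\nu_n)\hat z_n,\qquad\operatorname{Re}\nu_n=(\delta+\delta^2+o(1))\omega^2,\qquad|\nu_n|=(\delta+o(1))\omega. \tag{25}$$

We now follow $z_n$ through the cycle. The estimates also verify the condition $|\hat z_n|\le r/4$ step by step.

(a) *The first $J$ steps.* By (22) and (24), $|z_n|\le r/4$ if $\delta$ is small. In the first step $|\tilde\zeta_n|\ge3r$, so $F_n\ge3r/2$. Thus $\operatorname{Re}z_{n_*+J}\ge\delta r$.

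(b) *The rest of the free phase.* By (25), $e^{-2\delta\omega^2}\le|1-\nu_n|\le e^{-\delta\omega^2}$. So the distance travelled by $z_n$ is at least

$$\frac{\delta\omega}2\cdot\delta r\sum_{0\le l<M-J}e^{-2\delta\omega^2l}\ge\frac{c\,\delta r}{\omega}. \tag{26}$$

At the end of the phase, $0<|z_n|\le\omega^3r$.

(c) *The quiet inertial steps.* Write $z_{n-1}=(1+\xi_n)z_n$. By (25),

$$\xi_{n+1}=\frac1{(1-\nu_n)(1-\vartheta_n\xi_n)}-1=\vartheta_n\xi_n+\nu_n+O\big((\vartheta_n|\xi_n|+|\nu_n|)^2\big).$$

Start from the last free step, where $\vartheta_n=0$. Induction gives $|\xi_n|\le3\delta\omega/(1-\vartheta)$ and $\operatorname{Re}\xi_n\ge0$. Indeed, the error term is at most $C\delta^2\omega^2$, while $\operatorname{Re}\nu_n\ge\delta\omega^2$. So $|z_n|$ does not increase, and it stays at most $\omega^3r$.

(d) *The last $J$ steps.* These begin with $z_n,z_{n-1}=o(r)$. By (24),

$$z_{n+1}-z_n=\vartheta(z_n-z_{n-1})+\delta F_n+o(r).$$

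Hence $|z_n|,|\hat z_n|\le C\delta r$ and $\operatorname{Re}z_n\ge-o(r)$ up to the end of the cycle. For small $\delta$, this completes the induction for (22).

*Step 5: the tolerances.* Fix $\delta$ and $w_0$, and define $\epsilon_n=\vartheta_n\|u_n-u_{n-1}\|$. For $n\ge1$ we have $u_n\ne u_{n-1}$, so $\vartheta_n$ is the largest value allowed by (1). The value of $\vartheta_0$ has no effect on the run.

The tolerances vanish in the free phase. In the inertial phase, (20) shows that the first coordinate moves by $O(\omega^2r)$ per step. By (23), (c) and (d), the other coordinates move by $O(r)$ in total. Hence

$$\sum_{\text{cycle}}\epsilon_n\le Cr\log(1/\omega),\qquad\sum_{\text{cycle}}\epsilon_n^2\le Cr^2 .$$

By (21), a cycle that meets $[N,2N]$ has $\omega\asymp N^{-1/4}$, $r\asymp N^{-1/2-1/(4m)}$ and duration $\asymp N^{1/2}\log N$. So the number of cycles that meet $[N,2N]$ and the number contained in it are both $\asymp N^{1/2}/\log N$. Since $\beta=\frac14-\frac1{4m}$, the last display and (26) give

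$$\sum_{n=N}^{2N}\epsilon_n\le CN^{-1/(4m)},\qquad\sum_{n=N}^{2N}\epsilon_n^2\le CN^{2\beta-1},\qquad\ell_{2N}-\ell_N\ge\frac{cN^\beta}{\log N}.$$

Summation over dyadic $N$ finishes the proof. □

## 5. Applications

The two theorems determine the effect of polynomial decay of the tolerances. Define the *length exponent* of an infinite run as $\limsup_N\log(1+\ell_N)/\log N$.

**Corollary 1.** *Fix $\mu\in(0,1)$, $\lambda_0>0$, $\vartheta\in(1/3,1)$ and $\gamma\ge0$. Consider all infinite runs of Algorithm 1 on the problems of Theorem 1, in all dimensions, with summable tolerances satisfying $\sum_{j\ge n}\epsilon_j^2=O(n^{-\gamma})$. The supremum of their length exponents is*

$$\min\Big\{\frac14,\ \frac{(1-\gamma)_+}2\Big\}.$$

*All of these runs have finite length if and only if $\gamma>1$.*

**Proof.** The upper bound, and finite length for $\gamma>1$, follow from (14) and (15). For $\gamma<1$, apply Theorem 2 with rational $\beta$ increasing to the stated value. For $\gamma\le1$, Theorem 2 with $\beta=0$ gives a run of infinite length. □

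The method is also applied in [1] to variational inequalities and to fixed point problems. The exponent is the same for both.

**Corollary 2.** *Corollary 1 remains true if the problems are restricted to either of the following classes:*

*(i) solvable variational inequalities with a semialgebraic set $\mathcal C$ and a semialgebraic monotone Lipschitz operator $K:\mathbb R^d\to\mathbb R^d$;*

*(ii) fixed point problems for semialgebraic strict pseudo-contractions $S:\mathbb R^d\to\mathbb R^d$ that have a fixed point, with $\mathcal C=\mathbb R^d$ and $f(u,u')=\langle u-Su,u'-u\rangle$.*

**Proof.** A map $S$ is a strict pseudo-contraction exactly when $I-S$ is cocoercive; see (43)–(44) in [1]. So both classes satisfy the hypotheses of Theorem 1, and both contain the problems of Theorem 2. □

## 6. An Example and Discussion

**Example 1.** Monotonicity cannot be weakened to pseudomonotonicity in Theorem 1. For an integer $j\ge2$, define on $\mathcal C=\mathbb C$

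$$Ku=\frac{\mu}{j+1}\min\{|u|,1\}^j\,iu .$$

This operator is semialgebraic and $\mu$-Lipschitz. It is pseudomonotone, because $\langle Ku,u'-u\rangle$ has the sign of the skew form $\langle iu,u'\rangle$.

Run (17) without inertia from a small $u_0\ne0$. With $h_n=\mu|u_n|^j/(j+1)$, we get

$$|u_{n+1}|^2=|u_n|^2\big(1-h_n^2+O(h_n^4)\big),\qquad|u_{n+1}-u_n|\asymp h_n|u_n|.$$

Hence $|u_n|\asymp n^{-1/(2j)}$ and $\ell_N\asymp N^{1/2-1/(2j)}$.

Conversely, for $u\in EP(f,\mathcal C)$, pseudomonotonicity already gives $a_n-\langle y_n,u\rangle\ge-f(v_n,u)\ge0$. So (5) still yields $m\in L^2$ and $\ell_N=o(N^{1/2})$. The worst-case exponent for pseudomonotone problems is therefore $1/2$.

**Discussion.**

1. Theorem 2 disproves the summability asserted in Remark 1 of [1]. It does not contradict the convergence statement of [1], since the iterates converge by Lemma 4.
2. The lower bound covers the values $\mu=0.33$ and $\vartheta\in\{0.45,0.5\}$ used in the experiments of [1]. We do not determine the exponent for $0<\vartheta\le1/3$, although Theorem 1 holds there too.
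3. The tolerances in Theorem 2 are constructed together with the run and are irregular. By Theorem 1, no nonincreasing sequence can replace them.
4. The bounds match in the exponent only. The constants $b$ and $C$ in (14) are not explicit, and we do not know whether the logarithmic factor is needed.
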